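# On the consistency of weighted bootstrap methods beyond Hilbert spaces: sharp conditions in spaces of type 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a separable Hilbert space, the wild bootstrap of the mean is consistent whenever the data satisfy the central limit theorem (CLT) and the multipliers have mean zero and variance one. This is shown to fail in Banach spaces of type 2, even in some whose finite-dimensional subspaces depart from Euclidean spaces arbitrarily slowly. Consistency is understood in probability, and the weights are exchangeable, normalized and asymptotically negligible. For each distribution of the norm of the data, a necessary and sufficient condition is obtained for consistency over all random elements that have that norm distribution and satisfy the CLT in a space of type 2. The weights that are valid for every norm distribution are exactly those for which a certain entropy is bounded in probability. For the wild bootstrap the condition $E\xi^2\log\log(3+|\xi|)<\infty$ suffices, and no factor of smaller order can replace the iterated logarithm. The norm distributions for which all weights are valid are characterized by a series test. All the counterexamples have, necessarily, a norm with infinite second moment. A functional regression problem serves as an illustration.

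*Keywords:* Weighted bootstrap; Multiplier central limit theorem; Hilbert spaces; Spaces of type 2; Entropy; Functional regression models

## 1. Introduction

Inference on the mean of functional data is often based on reweighting the sample at random. González-Rodríguez and Colubi (2017) gave a common treatment of such methods in separable Hilbert spaces. They embed the space into the bounded functions on its dual ball, and then import the bootstrap theorems for empirical processes (Giné and Zinn, 1990; Præstgaard and Wellner, 1993). This route carries over the hypotheses on the weights, which were designed for arbitrary Donsker classes. For i.i.d. multipliers the usual hypothesis is
$$\|\xi\|_{2,1}=\int_0^\infty \sqrt{P(|\xi|>t)}\,dt<\infty .$$
In a Hilbert space, a second moment computation shows that finite variance is enough. It is natural to ask how much of the Hilbert structure this improvement needs.

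Ledoux and Talagrand (1986) proved that $\|\xi\|_{2,1}<\infty$ cannot be weakened if all Banach spaces are allowed; see Han and Wellner (2019) for related non-asymptotic bounds. On the other hand, finite variance suffices in $L_q$, $2<q<\infty$, and in spaces satisfying a suitable Rosenthal inequality, by the descriptions of the CLT in Pisier and Zinn (1978) and Ledoux (1985).

The obvious candidates for a general statement are the spaces of type 2, where the second moment computation remains available. However, unless such a space is isomorphic to a Hilbert space, it carries random elements that satisfy the CLT and have $E\|X\|^2=\infty$ (Aldous, 1976). For these the computation gives nothing.

It will be proved that finite variance is not enough in spaces of type 2, and the condition that replaces it will be determined. The main result covers all exchangeable weights that are normalized and asymptotically negligible. For each distribution of $\|X\|$, one explicit sum decides whether the bootstrap is consistent, in probability, for all $X$ with that norm distribution that satisfy the CLT in a space of type 2. Three consequences follow:

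- an entropy condition characterizes the weights that are always valid;
- a series test characterizes the norm distributions for which all weights are valid;
- finite variance can fail in spaces whose $d$-dimensional subspaces have Euclidean distortion growing as slowly as desired.

To the best of my knowledge, neither these characterizations nor the failure of finite variance in a space of type 2 have appeared before. Some of the ingredients have. The space $\ell_2(\ell_q)$ is a classical source of counterexamples for the CLT (Giné and Zinn, 1983; see also Ledoux, 1983). Entropy conditions are known to govern sums of weak-$L_1$ functions (Stein and Weiss, 1969), and integrals like $J$ below occur in harmonic analysis (Soria, 1985).

The results are stated in Section 2. Section 3 applies them to a linear model with functional response, where the regressor plays the part of the multiplier. Section 4 contains the supporting theory and the proofs, with a subsection on vector-valued $L_2$ spaces. Section 5 comments on the scope of the results.

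## 2. Bootstrap approaches in separable spaces of type 2

Throughout, $\sigma,\sigma_1,\sigma_2,\ldots$ are independent symmetric signs, independent of everything else. Let $\mathcal B$ be a real separable Banach space of type 2. That is, for some $\kappa$ and all finite families $(x_i)$ in $\mathcal B$,
$$E\Big\|\sum_i\sigma_ix_i\Big\|^2\le \kappa^2\sum_i\|x_i\|^2 .$$
An exponent $q\in(2,\infty)$ is fixed, as close to 2 as desired. The space $\ell_2(\ell_q)$ consists of the arrays whose rows $x_0,x_1,\ldots$ satisfy $\|x\|^2=\sum_k\|x_k\|_q^2<\infty$. It has type 2.

Let $X,X_1,X_2,\ldots$ be i.i.d. centred random elements of $\mathcal B$. Centring is harmless, because the bootstrap statistic below is invariant under translations. The element $X$ *satisfies the CLT* if $n^{-1/2}\sum_{i\le n}X_i$ converges weakly, and the Gaussian limit is then denoted by $Z_X$.

A non-negative random variable $\rho$ will be called *admissible* if $rP(\rho>r)\to0$ as $r\to\infty$. If $X$ satisfies the CLT, then $\|X\|^2$ is admissible.

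Let $(W_{n1},\ldots,W_{nn})$ be exchangeable real weights, independent of the data, and let
$$T_n^*=\frac1{\sqrt n}\sum_{i=1}^nW_{ni}(X_i-\bar X_n)=\sum_{i=1}^na_{ni}X_i,\qquad a_{ni}=\frac{W_{ni}-\bar W_n}{\sqrt n}.$$
The standing assumption is the one that is customary on the real line (cf. Mason and Newton, 1992):
$$s_n^2:=\sum_i a_{ni}^2\to1\quad\text{and}\quad\max_i|a_{ni}|\to0\quad\text{in probability.}\tag{W}$$
The *wild bootstrap* has $W_{ni}=\xi_i$, where the $\xi_i$ are independent copies of a *multiplier* $\xi$ with $E\xi=0$ and $E\xi^2=1$. It always satisfies (W).

The bootstrap is *consistent for $X$* if the bounded Lipschitz distance between the conditional law of $T_n^*$ given the data and the law of $Z_X$ tends to zero in probability. In that case $T_n^*$ also converges unconditionally, and so it is tight.

A *profile* is a finitely supported sequence $u_1\ge u_2\ge\cdots\ge0$ with sum one. Note that $u_i\le1/i$. The profile $u_n=(u_{ni})_i$ of the weights consists of the numbers $a_{ni}^2/s_n^2$ in decreasing order; if $s_n=0$, take $(1,0,\ldots)$. Define
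$$\Delta(u,\rho)=\sum_{i\ge1}E\big[\min(1,u_i\rho)\,1\{\rho>i\}\big].$$

**Theorem 1.** *Assume (W), and let $\rho$ be admissible.*

(a) *If $\Delta(u_n,\rho)\to0$ in probability, then the bootstrap is consistent for every $X$ that satisfies the CLT in a space of type 2 and has $\|X\|^2$ distributed as $\rho$.*

(b) *There is a symmetric random element $X^\rho$ of $\ell_2(\ell_q)$, not depending on the weights, which satisfies the CLT, has $\|X^\rho\|^2$ distributed as $\rho$, and has the following properties. If $\Delta(u_n,\rho)$ does not tend to zero in probability, then $(T_n^*)$ is not tight, so the bootstrap is inconsistent. If $\Delta(u_n,\rho)\to\infty$ in probability along a subsequence, then so does $\|T_n^*\|$.*

Thus $X^\rho$ is least favourable for all weights at once. To describe the weights that are valid for every $\rho$, let
$$H(u)=\sum_iu_i\log\frac1{i\,u_i},\qquad J(\xi)=\int_0^\infty P(\xi^2>t)\log\frac1{tP(\xi^2>t)}\,dt,$$
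with $0\log(1/0)=0$. All the terms and the integrand are non-negative. The quantity $H(u)$ is the Shannon entropy of $u$ minus the mean logarithm of the rank.

**Theorem 2.**

(a) *Under (W), the following are equivalent:*

- (i) *the bootstrap is consistent for every $X$ satisfying the CLT in any space of type 2;*
- (ii) *it is consistent for every $X$ satisfying the CLT in $\ell_2(\ell_q)$;*
- (iii) *$H(u_n)$ is bounded in probability.*

(b) *For the wild bootstrap, these conditions hold if and only if $J(\xi)<\infty$. If $J(\xi)=\infty$, then $\|T_n^*\|\to\infty$ in probability for some symmetric $X$ satisfying the CLT in $\ell_2(\ell_q)$.*

(c) *If $E\xi^2\log\log(3+|\xi|)<\infty$, then $J(\xi)<\infty$. For every $\psi:[0,\infty)\to[0,\infty)$ with $\psi(t)=o(\log\log t)$, there is a symmetric multiplier with $E\xi^2\psi(|\xi|)<\infty$ and $J(\xi)=\infty$.*

For the wild bootstrap, $T_n^*-n^{-1/2}\sum_i\xi_iX_i=-\sqrt n\,\bar\xi_n\bar X_n\to0$ in probability. Hence (b) also gives the exact multiplier CLT for type 2: multiplication by an independent $\xi$ preserves the CLT in all such spaces if and only if $J(\xi)<\infty$.

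**Example 1.** Suppose that $P(|\xi|>t)$ is of order $t^{-2}(\log t)^{-1}(\log\log t)^{-p}$ with $p>1$, so that the variance is finite. Then $\|\xi\|_{2,1}=\infty$ for every $p$. The wild bootstrap is valid in Hilbert spaces for all $p>1$, and in all spaces of type 2 exactly when $p>2$.

The roles of weights and data can be reversed. For $A>0$, with $\inf\emptyset=\infty$, let
$$\tau_A(i)=\inf\Big\{r\ge i:\int_i^rP(\rho>t)\,dt\ge A\Big\},\qquad \Sigma_A(\rho)=\sum_{i\ge1}\frac1{\tau_A(i)}.$$

**Theorem 3.** *Let $\rho$ be admissible.*

(a) *$\Delta(u_n,\rho)\to0$ in probability for all exchangeable weights satisfying (W) if and only if $\Sigma_A(\rho)<\infty$ for every $A>0$.*

(b) *$\Delta(u_n,\rho)\to0$ in probability for every wild bootstrap if and only if $\Sigma_A(\rho)<\infty$ for some $A>0$. If there is no such $A$, then some symmetric multiplier gives $\Delta(u_n,\rho)\to\infty$ in probability along a subsequence.*

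If $E\rho<\infty$, then $\tau_A(i)=\infty$ for large $i$. This recovers the elementary fact that (W) suffices when $E\|X\|^2<\infty$, and in particular in Hilbert spaces.

**Example 2.** Let $\rho$ be admissible with $rP(\rho>r)\log\log r\to\lambda\in[0,\infty]$. For $p>0$,
$$\int_i^{i(\log i)^p}P(\rho>t)\,dt\to\lambda p .$$
So $\Sigma_A(\rho)$ is finite for $A>\lambda$ and infinite for $A<\lambda$. For $X^\rho$ there are therefore three regimes.

- If $\lambda=0$, all weights satisfying (W) are valid.
- If $0<\lambda<\infty$, all wild bootstraps are valid, but some other exchangeable weights are not.
- If $\lambda=\infty$, some wild bootstrap fails.

Finally, no unbounded estimate of the distance to Euclidean spaces can replace the Hilbert assumption.

**Theorem 4.** *Let $\omega:\mathbb N\to[1,\infty)$ be non-decreasing and unbounded. There is a separable space $\mathcal B$ of type 2 with the following two properties.*

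(a) *Every $d$-dimensional subspace of $\mathcal B$ is at Banach–Mazur distance at most $C\omega(d)$ from Euclidean space, where $C$ is an absolute constant.*

(b) *For some $X$ satisfying the CLT in $\mathcal B$ and some symmetric multiplier of variance one, the wild bootstrap has $\|T_n^*\|\to\infty$ in probability along a subsequence.*

## 3. A linear independence test with functional response

Bootstrap weights can be chosen, but a regressor usually cannot. Consider i.i.d. observations $(\xi_i,Y_i)$ from
$$Y=b_0+\xi\,b+\varepsilon,\qquad b_0,b\in\mathcal B .$$
Here $E\xi=0$ and $E\xi^2=1$. The error $\varepsilon$ is centred, not almost surely zero, independent of $\xi$, and satisfies the CLT in the type 2 space $\mathcal B$. Let
$$R_n=\frac1{\sqrt n}\sum_i(\xi_i-\bar\xi_n)(Y_i-\bar Y_n),\qquad R_n^*=\frac1{\sqrt n}\sum_i\sigma_i(\xi_i-\bar\xi_n)(Y_i-\bar Y_n).$$
The least squares slope is $\hat b_n=\sqrt n\,R_n/\sum_i(\xi_i-\bar\xi_n)^2$. For $\alpha\in(0,1)$, the hypothesis $b=0$ is rejected when $\|R_n\|$ exceeds the conditional $(1-\alpha)$-quantile of $\|R_n^*\|$ given the observations.

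**Theorem 5.**

(a) *Suppose that $J(\xi)<\infty$, or that $\Sigma_A(\|\varepsilon\|^2)<\infty$ for some $A$. Then $\sqrt n(\hat b_n-b)\to Z_\varepsilon$ weakly. The rejection probability tends to $\alpha$ if $b=0$, and to one if $b\ne0$.*

(b) *If $J(\xi)=\infty$, there is a symmetric error satisfying the CLT in $\ell_2(\ell_q)$ for which $\sqrt n\,\|\hat b_n-b\|\to\infty$ in probability.*

So least squares can lose its $\sqrt n$ rate even though the regressor and the error are independent and each satisfies the CLT. This cannot happen in a Hilbert space.

## 4. Supporting theory and proofs

### 4.1. Known results and elementary bounds

The letter $C$ denotes constants that may change from line to line. Facts (F1)–(F4) can be found in Ledoux and Talagrand (1991, Chapters 2, 4, 6 and 10).

**(F1)** For independent centred $Y_i$,
$$\tfrac12E\Big\|\sum\sigma_iY_i\Big\|\le E\Big\|\sum Y_i\Big\|\le2E\Big\|\sum\sigma_iY_i\Big\|.$$
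For vectors $y_i$ and scalars $t_i$, $E\|\sum\sigma_it_iy_i\|\le\max|t_i|\,E\|\sum\sigma_iy_i\|$. In particular, $\max\|y_i\|\le E\|\sum\sigma_iy_i\|$.

**(F2)** (Hoffmann-Jørgensen.) For independent, symmetric and bounded $Y_i$,
$$E\Big\|\sum Y_i\Big\|^2\le C\Big(E\Big\|\sum Y_i\Big\|\Big)^2+CE\max\|Y_i\|^2 .$$

**(F3)** If $X$ satisfies the CLT, then $Ef(X)^2<\infty$ for all $f\in\mathcal B'$, the variable $\|X\|^2$ is admissible, and $\sup_nE\|n^{-1/2}\sum_{i\le n}X_i\|^p<\infty$ for $0<p<2$.

**(F4)** A sequence $(Y_n)$ that is bounded in probability is tight if, for each $\eta>0$, some finite-dimensional subspace $\mathcal V$ satisfies $\limsup_nP(\operatorname{dist}(Y_n,\mathcal V)>\eta)<\eta$.

**(F5)** Suppose that two bootstrap replicates, conditionally i.i.d. given the data, converge jointly in law to two independent copies of $Z$. Then the conditional law of one replicate converges in probability to the law of $Z$, in the bounded Lipschitz metric. The idea is due to Hoeffding (1952); see Bücher and Kojadinovic (2019, Lemma 2.3).

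For admissible $\rho$, write
$$G(r)=P(\rho>r),\qquad \beta(x)=\sup_{r\ge x}rG(r),\qquad \delta_i(x)=E[\min(1,x\rho)1\{\rho>i\}].$$
Then $\beta(x)\to0$ as $x\to\infty$, and $\Delta(u,\rho)=\sum_i\delta_i(u_i)$. Each $\delta_i$ is non-decreasing and concave, and tends to $0$ at $0$. Under (W), any fixed number of terms of $\Delta(u_n,\rho)$ is therefore $o_P(1)$. Moreover, for profiles $u,v$ and $0<\lambda\le1$,
$$u_i\ge\lambda v_i\ \text{ for all } i\quad\Longrightarrow\quad\Delta(u,\rho)\ge\lambda\Delta(v,\rho).\tag{1}$$

For $0<x\le1/i$, Fubini's theorem gives
$$\delta_i(x)=x\,iG(i)+x\int_i^{1/x}G(r)\,dr.\tag{2}$$
In the same range it follows that
$$\delta_i(x)\le\beta(i)\,x\Big(1+\log\frac1{ix}\Big)\le\frac{\beta(i)}i,\tag{3}$$
$$\delta_i(x)\le(A+\beta(i))\,x+\frac{\beta(i)}{\tau_A(i)},\tag{4}$$
$$\delta_i(x)\ge Ax\quad\text{if }x\le1/\tau_A(i).\tag{5}$$
For (4), split the integral at $\tau=\tau_A(i)$ when $\tau<1/x$, and use $x\log(1/(x\tau))\le1/\tau$.

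### 4.2. The upper bound

The observation carrying the $i$-th largest weight will be truncated at norm $\sqrt i$. The part below that level is controlled by the unweighted sums.

**Lemma 1.** *Let $Y,Y_1,Y_2,\ldots$ be i.i.d. and centred in a space with type 2 constant $\kappa$, and suppose that $M=\sup_kk^{-1/2}E\|\sum_{i\le k}Y_i\|$ is finite. Let $a$ be a deterministic vector with $\sum a_i^2=1$ and profile $u$. Then*
$$E\Big\|\sum_ia_iY_i\Big\|\le C\kappa\Big(M+\sqrt M+\sqrt{\Delta(u,\|Y\|^2)}\Big)+4\beta(1/u_1),$$
*where $\beta$ refers to $\rho=\|Y\|^2$ and $C$ is absolute.*

**Proof.** Relabel so that $a_i^2=u_i$. By (F1), the left side is at most $2E\|\sum\sigma_ia_iY_i\|$. Split this sum as $S'+S''+S'''$ by multiplying its $i$-th term by the indicators of
$$\|Y_i\|^2\le i,\qquad i<\|Y_i\|^2\le1/u_i,\qquad \|Y_i\|^2>1/u_i .$$
Type 2 gives $E\|S''\|^2\le\kappa^2\Delta(u,\|Y\|^2)$. Since $E[\|Y\|1\{\|Y\|>t\}]\le2\beta(t^2)/t$,
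$$E\|S'''\|\le2\beta(1/u_1)\sum_iu_i=2\beta(1/u_1).$$

Let $S'_j$ be the part of $S'$ with indices in $I_j=[2^j,2^{j+1})$, and let $w_j=2^ju_{2^j}$. Monotonicity of $u$ gives $\sum_{j\ge0}w_j\le2$. Applying (F1) conditionally on the $Y_i$,
$$E\|S_j'\|\le2M\sqrt{w_j},\qquad E\max_{i\in I_j}\|Y_i\|\le2M\,2^{j/2}.$$
The second bound yields
$$E\max_{i\in I_j}u_i\|Y_i\|^21\{\|Y_i\|^2\le i\}\le u_{2^j}\,2^{(j+1)/2}\cdot2M\,2^{j/2}\le3Mw_j .$$
By (F2), $E\|S'_j\|^2\le C(M^2+M)w_j$. The $S'_j$ are independent and symmetric, so type 2 gives $E\|S'\|^2\le C\kappa^2(M^2+M)$. ∎

**Lemma 2.** *Let $X$ satisfy the CLT in a space of type 2. Let $a_n$ be random vectors in $\mathbb R^n$, independent of the data, that satisfy the two limits in (W) and whose profiles satisfy $\Delta(u_n,\|X\|^2)\to0$ in probability. Then $\sum_ia_{ni}X_i\to Z_X$ weakly.*

*Let $a_n'$ be a second such sequence, with $(a_n,a_n')$ independent of the data and $\sum_ia_{ni}a'_{ni}\to0$ in probability. Then the two weighted sums converge jointly to independent copies of $Z_X$.*

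**Proof.** Pass to subsequences along which the hypotheses hold almost surely, and condition on the coefficients. It is then enough to treat deterministic coefficients, which may be rescaled to have unit Euclidean norm.

By (F3) and Lemma 1, the sums are bounded in probability. Let $\eta>0$. The sequence $k^{-1/2}\sum_{i\le k}X_i$ is tight, and its norms are uniformly integrable. Hence some finite-dimensional $\mathcal V$ satisfies
$$\sup_kE\operatorname{dist}\Big(k^{-1/2}\sum_{i\le k}X_i,\mathcal V\Big)\le\eta.$$
The quotient $\mathcal B/\mathcal V$ has type 2 constant at most $\kappa$, and passing to it increases neither $\Delta$ nor $\beta$. Lemma 1 in the quotient gives
$$\limsup_nE\operatorname{dist}\Big(\sum_ia_{ni}X_i,\mathcal V\Big)\le C\kappa(\eta+\sqrt\eta).$$
By (F4) the sums are tight, and hence so are the pairs.

For $f,g\in\mathcal B'$, Lindeberg's theorem shows that $\sum_i(a_{ni}f(X_i)+a'_{ni}g(X_i))$ is asymptotically centred normal with variance $Ef(X)^2+Eg(X)^2$. This identifies the joint limit. For the first assertion, take $g=0$. ∎

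**Proof of Theorem 1(a).** Let $a_n'$ be an independent copy of $a_n$, and let $s_n'^2=\sum_ia_{ni}'^2$. By exchangeability, the joint law is unchanged if $a_n'$ is permuted uniformly at random. Both vectors have sum zero, so the average of $(\sum_ia_{ni}a'_{ni})^2$ over these permutations is $s_n^2s_n'^2/(n-1)$. Thus the inner product tends to zero in probability. Lemma 2 and (F5) complete the proof. ∎

### 4.3. The least favourable random element

The construction is made in a slightly more general space, which will also serve for Theorem 4. Let $(q_m)_{m\ge1}$ be a bounded sequence in $(2,\infty)$, and put $\theta_m=1-2/q_m$. Let $\mathcal E$ be the completion of the finitely supported sequences under
$$\|x\|_{\mathcal E}^2=\sum_{m\ge1}2^{-m}\|x\|_{q_m}^2 .$$
Then $\|x\|_\infty\le\|x\|_{\mathcal E}\le\|x\|_2$. The space $\ell_2(\mathcal E)$ has type 2, because the $\ell_{q_m}$ have bounded type 2 constants. It equals $\ell_2(\ell_q)$ when all $q_m=q$.

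Let $e_{k,l}$ be the $l$-th unit vector of row $k\ge0$, and let $Q_h$ be the projection onto the rows $k>h$. The function
$$\phi(x)=\sum_m2^{-m}\min(1,x^{-\theta_m})$$
is non-increasing and tends to zero at infinity. Choose positive integers $N_k$ with $\phi(N_k)\le2^{-k}$.

Given an admissible $\rho$, let $K=\min\{k\ge0:\rho\le2^k\}$. Conditionally on $\rho$, let $U$ be uniform on $\{1,\ldots,N_K\}$. Define
$$X^\rho=\sigma\sqrt\rho\;e_{K,U},\qquad \pi_k=P(K=k),\qquad c_k=2^k\pi_k .$$
Then $\|X^\rho\|^2=\rho$, and admissibility is equivalent to $c_k\to0$. In this subsection $X_i=\sigma_i\sqrt{\rho_i}\,e_{K_i,U_i}$ are independent copies of $X^\rho$.

**Lemma 3.** *If*
$$\Gamma_n:=\sum_{k:\,2^k\le n}c_k\,\phi(n\pi_k)\to0,$$
*then $X^\rho$ satisfies the CLT in $\ell_2(\mathcal E)$. When all $q_m=q$, this holds for every admissible $\rho$.*

**Proof.** Let $S_{n,k}$ be row $k$ of $S_n=n^{-1/2}\sum_{i\le n}X_i$. Rows with $\pi_k=0$ may be ignored. Each of the $N_k$ relevant coordinates in row $k$ of $X^\rho$ is symmetric, is bounded by $2^{k/2}$, and is non-zero with probability at most $\pi_k/N_k$. For $p=q_m$, Rosenthal's inequality in each coordinate gives
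$$E\|S_{n,k}\|_p^p\le CN_k\Big[\Big(\frac{c_k}{N_k}\Big)^{p/2}+n^{1-p/2}\,2^{kp/2}\frac{\pi_k}{N_k}\Big]=Cc_k^{p/2}\big[N_k^{1-p/2}+(n\pi_k)^{1-p/2}\big],$$
where $C$ depends only on $\sup_mq_m$. Also $E\|S_{n,k}\|_p^2\le E\|S_{n,k}\|_2^2\le c_k$. Raise the first bound to the power $2/p$, combine it with the second, and sum over $m$ with weights $2^{-m}$. This gives
$$E\|S_{n,k}\|_{\mathcal E}^2\le Cc_k\big[2^{-k}+\phi(n\pi_k)\big].$$
For rows with $2^k>n$, use instead $E\|S_{n,k}\|_{\mathcal E}\le\sqrt n\,2^{k/2}\pi_k=c_k(n2^{-k})^{1/2}$. Altogether,
$$E\|Q_hS_n\|\le C\Big(\sum_{k>h}c_k2^{-k}+\Gamma_n\Big)^{1/2}+C\sup_{k:\,2^k>n}c_k .$$
Hence $\lim_h\limsup_nE\|Q_hS_n\|=0$.

The rows $k\le h$ of $X^\rho$ form a bounded vector in a finite-dimensional space, which satisfies the CLT. By (F4), $(S_n)$ is tight, and these projections determine a unique limit.

If all $q_m=q$ and $\theta=1-2/q$, then $\Gamma_n\le\sum_{2^k\le n}c_k^{1-\theta}(2^k/n)^\theta\to0$. ∎

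**Lemma 4.** *Let $h$ be such that $\bar c_h:=\sup_{k>h}c_k\le1/2$. Let $a$ be deterministic, with $\sum a_i^2=1$ and profile $u$, and let*
$$\mu=\sum_iE\big[\min(1,u_i\rho)1\{\rho>\max(i,2^h)\}\big].$$
*Then $\mu\ge\Delta(u,\rho)-4^hu_1$. If $\mu>0$, then*
$$P\Big(\Big\|Q_h\sum_ia_iX_i\Big\|^2\ge\frac\mu8\Big)\ge\max\Big\{\frac{\mu}{64(1+\mu)},\ 1-\frac{24}\mu-4\bar c_h\Big\}.$$

**Proof.** The difference $\Delta(u,\rho)-\mu$ has at most $2^h$ non-zero terms, each at most $2^hu_1$. This proves the first claim.

Relabel so that $a_i^2=u_i$, and put
$$v_i=\min(1,u_i\rho_i)1\{\rho_i>\max(i,2^h)\},\qquad V=\sum_iv_i .$$
The $v_i$ are independent and lie in $[0,1]$, so $EV=\mu$ and $\operatorname{Var}V\le\mu$.

Call $i$ a *leader* if $v_i>0$ and $K_l\ne K_i$ for all $l<i$. If $v_i>0$, then $K_i>h$ and $i<2^{K_i}$. Given such a value of $\rho_i$, the probability that $i$ is not a leader is at most $i\pi_{K_i}\le\bar c_h$. So the sum $V'$ of the $v_i$ over the leaders satisfies
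$$E(V-V')\le\bar c_h\mu .$$

Now condition on all the pairs $(\rho_l,U_l)$. For a leader $i$, coordinate $(K_i,U_i)$ of $\sum_la_lX_l$ equals $\sigma_ia_i\sqrt{\rho_i}$ plus a term independent of $\sigma_i$. With conditional probability at least $1/2$, its square is therefore at least $u_i\rho_i\ge v_i$. Different leaders lie in different rows. These events thus involve disjoint sets of signs, and are conditionally independent.

Let $V''$ be the sum of the $v_i$ over the leaders for which this event occurs. Then
$$\Big\|Q_h\sum_ia_iX_i\Big\|^2\ge V''.$$
The conditional mean of $V''$ is at least $V'/2$, and its conditional variance is at most $V'/4$.

It follows that $EV''\ge\mu/4$, while $E(V'')^2\le EV^2\le\mu+\mu^2$. The Paley–Zygmund inequality gives the first lower bound.

For the second, the inequalities of Chebyshev and Markov give $P(V<3\mu/4)\le16/\mu$ and $P(V-V'>\mu/4)\le4\bar c_h$. Outside these two events $V'\ge\mu/2$, and then the conditional probability that $V''<V'/4$ is at most $4/V'\le8/\mu$. ∎

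**Proof of Theorem 1(b).** Take all $q_m=q$. By Lemma 3, $X^\rho$ satisfies the CLT.

Suppose that, for some $\eta\in(0,1)$, $P(\Delta(u_n,\rho)>2\eta)>2\eta$ for infinitely many $n$. Fix $h$ with $\bar c_h\le1/2$, and apply Lemma 4 to $a_n/s_n$, conditionally on the weights. By (W), for infinitely many $n$ the event $\{s_n^2\ge1/2,\ \mu\ge\eta\}$ has probability at least $\eta$. Hence
$$\limsup_nP\big(\|Q_hT_n^*\|^2\ge\eta/16\big)\ge\eta^2/128$$
for all large $h$. Since $Q_h\to0$ uniformly on compact sets, $(T_n^*)$ is not tight.

If $\Delta(u_n,\rho)\to\infty$ in probability along a subsequence, the second bound in Lemma 4 gives $\limsup P(\|T_n^*\|\le t)\le4\bar c_h$ along it, for every $t$. Now let $h\to\infty$. This last argument is valid for any sequence $(q_m)$. ∎

### 4.4. Proofs of Theorems 2–5

**Proof of Theorem 2(a).** By (3), for every $i_0$,
$$\Delta(u_n,\rho)\le o_P(1)+\beta(i_0)\,(1+H(u_n)).\tag{6}$$
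So (iii) implies (i), by Theorem 1(a). Clearly (i) implies (ii).

For the remaining implication, take integers $n_1<n_2<\cdots$. Let $g=1$ on $[1,n_1)$ and $g=1/m$ on $[n_m,n_{m+1})$. There is an admissible $\rho$ with $G(r)=g(r)/r$ for $r\ge1$. If $u$ has at most $n$ non-zero terms, then (2) gives
$$\Delta(u,\rho)\ge g(n)\sum_iu_i\log\frac{\min(n,1/u_i)}i=g(n)\Big(H(u)-\sum_iu_i\log_+\frac1{nu_i}\Big)\ge g(n)\big(H(u)-1\big).\tag{7}$$
If (iii) fails, the $n_m$ can be chosen so that $P(H(u_{n_m})>m^2+1)$ stays bounded away from zero. On that event $\Delta(u_{n_m},\rho)\ge m$, so (ii) fails by Theorem 1(b). ∎

**Proof of Theorem 2(b).** For a profile $u$, let $N(t)=\#\{i:u_i>t\}$. Then
$$\int_0^\infty N(t)\log\frac1t\,dt=1+\sum_iu_i\log\frac1{u_i},$$
$$\int_0^\infty N(t)\log N(t)\,dt=\sum_iu_i\big[i\log i-(i-1)\log(i-1)\big].$$
The last bracket lies between $\log i$ and $1+\log i$. Put
$$F_n(t)=\frac1n\#\{i:nu_{ni}>t\},\qquad J_n=\int_0^\infty F_n(t)\log\frac1{tF_n(t)}\,dt .$$
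Subtracting the two identities and rescaling $t$ shows that
$$H(u_n)\le J_n\le H(u_n)+1 .$$

For the wild bootstrap, the numbers $nu_{ni}$ are the values $(\xi_i-\bar\xi_n)^2/s_n^2$. Almost surely, $F_n(t)\to F(t):=P(\xi^2>t)$ at every continuity point $t>0$ of $F$. The integrands are non-negative, so Fatou's lemma gives $\liminf J_n\ge J(\xi)$.

If $J(\xi)=\infty$, then $H(u_n)\to\infty$ almost surely. Choose $n_m$ so that $P(H(u_n)\le m^2+1)\le1/m$ for all $n\ge n_m$. By (7), $\Delta(u_n,\rho)\to\infty$ in probability, and Theorem 1(b) applies.

Now suppose that $J(\xi)<\infty$. The function $\chi(x)=x\log(1+1/x)$ is increasing and concave, with $\chi(0)=0$. On $[0,1]$ it lies between $x\log(1/x)$ and $x\log(1/x)+x$. In particular, for any multiplier,
$$\int_0^\infty\chi(tF(t))\frac{dt}t\le J(\xi)+1.\tag{8}$$
Let $\hat F_n(t)=n^{-1}\#\{i:\xi_i^2>t\}$. The event $\{|\bar\xi_n|\le1/4,\ s_n\ge3/4\}$ has probability tending to one. On it, $F_n(t)\le\hat F_n(t/4)$ for $t\ge1$, and hence
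$$J_n\le\int_0^1\chi(t)\frac{dt}t+4\int_0^\infty\chi(t\hat F_n(t))\frac{dt}t .$$
By Jensen's inequality and (8), the right side has expectation bounded in $n$. So $H(u_n)$ is bounded in probability. ∎

**Proof of Theorem 2(c).** The integral defining $J(\xi)$ always converges on $[0,e]$. For $t>e$, use $x\log(1/x)\le x\log(1/y)+y$ with $x=tF(t)$ and $y=(\log t)^{-2}$. This gives
$$J(\xi)\le C+2\int_e^\infty F(t)\log\log t\,dt,$$
which proves the first claim.

For the second, choose integers $j_m$ with $j_{m+1}\ge2j_m$ and $\log j_m\ge4^m$, and such that $\psi(t)\le4^{-m}\log j_m$ whenever $2^{j_m}\le t^2\le4^{j_m}$. Put $w_m=2^m/\log j_m\le2^{-m}$. Let $\xi$ be symmetric with
$$P(\xi^2=2^j)=\frac{w_m}{j_m2^{j}}\quad(j_m<j\le2j_m),\qquad P(\xi^2=1)=1-\sum_mw_m,$$
and with the remaining mass at zero. Then $E\xi^2=1$ and $E\xi^2\psi(|\xi|)\le\psi(1)+\sum_m2^{-m}$.

On $[2^{j_m},4^{j_m})$ one has $tF(t)\ge w_m/(2j_m)$. By (8),
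$$J(\xi)+1\ge(j_m\log2)\,\chi\Big(\frac{w_m}{2j_m}\Big)\ge\frac{\log2}2\,w_m\log j_m=2^{m-1}\log2$$
for every $m$. So $J(\xi)=\infty$. ∎

**Proof of Theorem 3.** *Sufficiency.* By (4), for all $i_0$ and $A$,
$$\Delta(u_n,\rho)\le o_P(1)+\beta(i_0)(1+\Sigma_A(\rho))+A .$$
For (a), let $n\to\infty$, then $i_0\to\infty$, and then $A\to0$.

For (b), fix $A$ with $\Sigma_A(\rho)<\infty$, and let $\eta\in(0,1)$. Use (4) for $i\le\eta n$ and (3) for $\eta n<i\le n$. This gives
$$\Delta(u_n,\rho)\le o_P(1)+\beta(i_0)(1+\Sigma_A(\rho))+A\sum_{i\le\eta n}u_{ni}+\frac{\beta(\eta n)}\eta .$$
The last term tends to zero. For each $t>0$, almost surely,
$$\sum_{i\le\eta n}u_{ni}\le\eta t+1-\frac1n\sum_i\min(nu_{ni},t)\longrightarrow\eta t+E(\xi^2-t)_+ .$$
The limit is made arbitrarily small by taking $t$ large and then $\eta$ small.

*Necessity.* Suppose that $\Sigma_A(\rho)=\infty$, and let $\eta>0$. The series $\sum_i\min(\eta,1/\tau_A(i))$ diverges and has non-increasing terms. Stop it when it reaches one, reducing the last term if necessary. By (5), this produces a profile $v$ with
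$$v_1\le\eta,\qquad\Delta(v,\rho)\ge A.\tag{9}$$

For (a), let $a_n$ be a uniform random permutation of the vector with entries $\sqrt{v_i/2}$ and $-\sqrt{v_i/2}$, padded with zeros, and let $W_{ni}=\sqrt n\,a_{ni}$. Take $\eta=\eta_n\to0$ slowly enough for this vector to fit in $n$ coordinates for all large $n$. Then (W) holds and $u_{ni}\ge v_i/2$. By (1), $\Delta(u_n,\rho)\ge A/2$.

For (b), suppose that $\Sigma_A(\rho)=\infty$ for all $A$. By (9) there are profiles $v^m$, with $l_m$ non-zero terms, such that $\Delta(v^m,\rho)\ge m4^m$. Choose increasing integers $n_m$ so that
$$x_{m,i}:=n_m4^{-m}v_i^m\ge1\qquad(i\le l_m).$$
Let the law of $\xi^2$ put mass $m/n_m$ at each $x_{m,i}$, adding the masses when points coincide. These atoms contribute $\sum_mm4^{-m}=4/9$ to $E\xi^2$, so their total mass is at most $4/9$. Add mass $5/9$ at one, put the rest at zero, and take $\xi$ symmetric. It is a multiplier.

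Let $n=n_m$ with $m\ge2$. The number of $l\le n$ with $\xi_l^2\ge x_{m,i}$ is binomial with mean at least $mi$. By Chernoff's bound, it is less than $i$ with probability at most $e^{-mi/8}$. So, with probability tending to one, it is at least $i$ for all $i\le l_m$, and also $|\bar\xi_n|\le1/2$ and $s_n^2\le2$. On this event
$$u_{ni}\ge\frac{x_{m,i}}{8n}=\frac{4^{-m}v_i^m}8\qquad(i\le l_m).$$
By (1), $\Delta(u_n,\rho)\ge m/8$. ∎

**Proof of Theorem 4.** *The space.* Choose integers $1=d_1<d_2<\cdots$ with $\omega(d_m)\ge2^{(m-1)/2}$. Choose non-increasing $q_m\in(2,4]$ with $d_{m+1}^{\theta_m}\le2$, and let $\mathcal B=\ell_2(\mathcal E)$.

Since $\|x\|_{q_l}$ is non-decreasing in $l$, for each $m$,
$$\|x\|_{\mathcal E}^2\le\sum_{l\ge m}2^{m-1-l}\|x\|_{q_l}^2\le2^{m-1}\|x\|_{\mathcal E}^2 .$$
So $\mathcal B$ is $2^{(m-1)/2}$-isomorphic to a subspace of an $\ell_2$-sum $\mathcal B_m$ of spaces $\ell_p$ with $2<p\le q_m$. The Gaussian type 2 constant of $\mathcal B_m$ is bounded by an absolute constant.

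Let $g_i$ be independent standard normal variables. Hölder's inequality and the cotype $p$ of $\ell_p$ give
$$\sum_{i\le d}\|x_i\|_p^2\le d^{\theta_m}\Big(\sum_{i\le d}\|x_i\|_p^p\Big)^{2/p}\le Cd^{\theta_m}E\Big\|\sum_{i\le d}g_ix_i\Big\|_p^2 .$$
The inequality between the outer terms passes to $\mathcal B_m$ by summation.

Two classical results now apply. The Gaussian cotype 2 constant of a $d$-dimensional space is attained, up to an absolute factor, on $d$ vectors (Tomczak-Jaegermann, 1979). The distance of the space to Euclidean space is at most the product of its Gaussian type 2 and cotype 2 constants (Kwapień, 1972). Hence every $d$-dimensional subspace of $\mathcal B$ is at distance at most $C2^{(m-1)/2}d^{\theta_m/2}$ from Euclidean space. Taking $m$ with $d_m\le d<d_{m+1}$ proves (a).

*The distribution.* Let $\Phi(L)=\sum_{l=0}^{L-1}\phi(2^l)$, so that $1\le\Phi(L)=o(L)$. For $j\ge1$ put
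$$L_j=\lceil\log_2(j+1)\rceil,\qquad\gamma_j=(L_j\Phi(L_j))^{-1/2}\le1 .$$
Then $\gamma_j\to0$, $\gamma_j\Phi(L_j)\to0$ and $\gamma_jL_j\to\infty$.

Define blocks of integers $B_j=(k_j,k_j+L_j]$ recursively. Start with $k_1=1$, and take $k_j>k_{j-1}+L_{j-1}$ so large that
$$\sum_{l<j}\sum_{k\in B_l}\gamma_l\,\phi\big(\gamma_l2^{k_j-k}\big)\le1/j .$$
Let $P(\rho=2^k)=\gamma_j2^{-k}$ for $k\in B_j$, with the remaining mass, which is at least $1/2$, at zero. Then $c_k=\gamma_j$ on $B_j$, so $\rho$ is admissible.

For $2^{k_j}\le n<2^{k_{j+1}}$, separate the term $k=0$, the earlier blocks and the block $B_j$. This gives
$$\Gamma_n\le\phi(n/2)+\frac1j+\gamma_j\sum_{l=0}^{L_j-1}\phi(\gamma_j2^l)\le\phi(n/2)+\frac1j+\gamma_j\big(\lceil\log_2(1/\gamma_j)\rceil+\Phi(L_j)\big).$$
So $\Gamma_n\to0$, and $X^\rho$ satisfies the CLT by Lemma 3.

On the other hand, $G\ge\gamma_j2^{-k}$ on $[2^{k-1},2^k)$ for $k\in B_j$. Hence
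$$\int_{2^{k_j}}^{2^{k_j+L_j}}G(r)\,dr\ge\frac{\gamma_jL_j}2\to\infty .$$
For any $A$ and all large $j$, it follows that $\tau_A(i)\le2^{k_j+L_j}$ for $i\le2^{k_j}$. The indices $2^{k_j-1}<i\le2^{k_j}$ then contribute at least $2^{-L_j-1}\ge1/(4j+4)$ to $\Sigma_A(\rho)$. Thus $\Sigma_A(\rho)=\infty$ for every $A$.

Theorem 3(b) and the last paragraph of the proof of Theorem 1(b) now give (b). ∎

**Proof of Theorem 5.** Put $a_{ni}=(\xi_i-\bar\xi_n)/\sqrt n$. Then
$$R_n=\sqrt n\,s_n^2b+\sum_ia_{ni}\varepsilon_i,\qquad\sqrt n(\hat b_n-b)=s_n^{-2}\sum_ia_{ni}\varepsilon_i .$$
Part (b) follows from Theorem 2(b).

Under the hypotheses of (a), $\Delta(u_n,\|\varepsilon\|^2)\to0$ in probability, either by Theorem 2(b) and (6), or by Theorem 3(b). Lemma 2 gives the limit for $\hat b_n$. Next,
$$R_n^*=\sum_i\sigma_ia_{ni}\varepsilon_i-\bar\varepsilon_n\sum_i\sigma_ia_{ni}+\sqrt n\,b\sum_i\sigma_ia_{ni}^2 .$$
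The middle term is $o_P(1)$. Also $\sum_i\sigma_ia_{ni}^2=o_P(1)$, since its conditional variance is at most $s_n^2\max_ia_{ni}^2$. For the same reason, the coefficient vectors obtained from two independent sets of signs are asymptotically orthogonal. Both have profile $u_n$.

If $b=0$, Lemma 2 and (F5) show that the conditional law of $R_n^*$ converges in probability to that of $Z_\varepsilon$, which is the limit law of $R_n$. The norm of a non-zero centred Gaussian element of a separable Banach space has a continuous distribution function. So the rejection probability tends to $\alpha$.

If $b\ne0$, then $\|R_n\|/\sqrt n\to\|b\|$ and $\|R_n^*\|/\sqrt n\to0$ in probability. So the rejection probability tends to one. ∎

### 4.5. The case of vector-valued $L_2$ spaces

The entropy condition is also necessary in familiar function spaces. One example is $L_2([0,1];L_q[0,1])$, which is used for data indexed by time and space.

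**Corollary 1.** *Let $\mathcal D$ be a separable space of type 2 that fails to have cotype $q_0$ for some $q_0>2$. Then Theorems 2 and 5 hold with $\ell_2(\ell_q)$ replaced by $L_2([0,1];\mathcal D)$.*

**Proof.** The space $L_2([0,1];\mathcal D)$ has type 2, so only the counterexamples have to be transferred. Let $q\ge q_0$ be the infimum of the cotypes of $\mathcal D$. By Maurey and Pisier (1976), for each $N$ there is a linear map $\Lambda_N:\ell_q^N\to\mathcal D$ with $\|x\|_q\le\|\Lambda_Nx\|\le2\|x\|_q$. Type 2 forces $q<\infty$.

Take disjoint intervals $I_k\subset[0,1]$ of positive length. The map
$$(x_k)_k\longmapsto\sum_k|I_k|^{-1/2}\,1_{I_k}\,\Lambda_{N_k}x_k$$
is an isomorphism of $(\bigoplus_k\ell_q^{N_k})_2$ onto a closed subspace of $L_2([0,1];\mathcal D)$. Every $X^\rho$ takes its values in the former space. The map preserves the CLT, lack of tightness and divergence of the norm. ∎

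## 5. Concluding remarks

For data satisfying the CLT, the exact requirement on a standardized multiplier now has three levels.

| Class of spaces | Necessary and sufficient condition |
|---|---|
| Hilbert spaces | none beyond finite variance |
| All spaces of type 2 | $J(\xi)<\infty$ (Theorem 2) |
| All Banach spaces | $\xi\in L_{2,1}$ (Ledoux and Talagrand, 1986) |

For consistency in probability, the weight conditions in the setting of González-Rodríguez and Colubi (2017) can therefore be reduced to (W). Theorem 4 shows that this reduction can break down arbitrarily close to that setting.

In spaces of type 2 the divergence is necessarily slow. Jensen's inequality gives $H(u_n)\le\log(1+\log n)$. So Lemma 1 and (6) yield $\|T_n^*\|=o_P(\sqrt{\log\log n})$ under (W) and the CLT alone.

Almost sure consistency has not been treated; for the naive bootstrap it already requires $E\|X\|^2<\infty$ (Giné and Zinn, 1990). The necessity statements concern least favourable distributions, and a particular space, such as $L_q$, may admit more multipliers. A geometric description of the individual spaces in which finite variance suffices is not obtained here.
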